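\documentclass[aip,jmp,preprint]{revtex4-1}
\usepackage{amsmath,amsthm}
\usepackage{amsfonts}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\begin{document}
\title{An elementary proof that the multimode Wehrl entropy has Gaussian optimizers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short and self-contained proof of the theorem of De Palma, Trevisan and Giovannetti that, for any finite number of modes, thermal Gaussian states have the least Wehrl entropy compatible with their von Neumann entropy.
We minimize the difference between the two sides of the inequality over the states with at most $N$ photons.
A second-derivative test along one explicit family of perturbations shows that the minimizer is the vacuum, where the difference is zero.
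Removing the cutoff gives the inequality for every quantum state, with no assumption on its energy or entropy.
The proof treats all the modes at once, and needs neither the one-mode theorem, nor strong subadditivity, nor any result on quantum Gaussian channels.
\end{abstract}
\maketitle

\section{Introduction}
A heterodyne receiver converts a quantum state of light into a random point of phase space, and is a basic component of optical communication and key distribution schemes \cite{weedbrook}.
The uncertainty of this point is measured by the Wehrl entropy \cite{wehrl79}.
Lieb proved that this entropy is smallest for coherent states \cite{lieb}, and Carlen gave a second proof based on the logarithmic Sobolev inequality \cite{carlen}.

A mixed state must produce more uncertainty.
For any state $\hat{\rho}$ of $n$ modes, the Wehrl entropy $W$ and the von Neumann entropy $S$ satisfy
\begin{equation}\label{eq:main}
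W(\hat{\rho})\ge n\,f\left(\frac{S(\hat{\rho})}{n}\right)\;,\qquad f(x):=\ln\left(g^{-1}(x)+1\right)+1\;,
\end{equation}
where $g(E):=(E+1)\ln(E+1)-E\ln E$, and thermal Gaussian states give equality.
This inequality is due to De Palma for $n=1$ \cite{depalma}, and is the main theorem of De Palma, Trevisan and Giovannetti \cite{multimode} for general $n$.

The original proof has several layers.
An induction based on the data-processing inequality for the conditional entropy, i.e., on strong subadditivity, reduces \eqref{eq:main} to one mode \cite{multimode}.
The Berezin--Lieb inequality and a limit of infinite gain then reduce it to the constrained minimum output entropy theorem for the one-mode amplifier \cite{depalma}.
Most of the difficulty lies in this last theorem \cite{onemode}, which was obtained from the optimality of passive states \cite{passive} and from the $p\to q$ norms of the amplifier \cite{pq}.
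Beigi and Rahimi-Keshari later derived it, for finite-energy states, from a passive rearrangement and a logarithmic Sobolev inequality integrated along a semigroup \cite{meta}.
Their argument, followed by the two reductions, is the shortest earlier route to \eqref{eq:main} that we know.

Several related multimode problems have since been solved for finite-energy states.
A recent preprint proves the entropy photon-number inequality through regularized minimizers and an interpolation theorem for quadratic forms \cite{epni}, and Gao and Adesso have extended this method \cite{gao}.
Beigi and Mehrabi obtain sharp bounds for the additive-noise channel and for some attenuators from qubit inequalities and a central limit argument \cite{qubit}.
All these proofs require substantial machinery.

In this paper we prove \eqref{eq:main} directly, for every $n$ and every state.
The separate results of Ref.~\onlinecite{multimode} on additivity, Gaussian channels and the thinning are neither used nor reproved.

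The idea is to extract a small part of the light and measure it.
Let $E$ be the energy per mode of the state, after subtracting its mean field.
On average, the measurement lowers $W$ at a rate that depends only on $E$, and lowers $S$ at most as fast as it does for the thermal state with energy $E$.
Since that thermal state also has the largest entropy, the difference between the two sides of \eqref{eq:main} decreases, and cannot have a minimum at a state of finite rank with $E>0$.
Only the infinitesimal form of this argument is needed, and it amounts to computing two Laplacians.

The ingredients have precedents.
The perturbation is the usual measurement operator of continuous heterodyne detection \cite{wiseman}, and acts on the Husimi function essentially as a step of Eldan's stochastic localization \cite{eldan}.
Lemma \ref{lem:W} is a version of the weak-signal expansion of the mutual information of a Gaussian channel \cite{guo}.
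Lemma \ref{lem:S} is an infinitesimal counterpart of the Gaussian optimality for the entropy reduction proven by Holevo and Kuznetsova \cite{holevo}.
Second variations at a minimizer are also central in Ref.~\onlinecite{epni}.
To our knowledge, what is new is the observation that these two Lemmas suffice to prove \eqref{eq:main}.

\autoref{sec:systems} fixes the notation.

\autoref{sec:variation} computes the response of the two entropies to the measurement (Lemmas \ref{lem:W} and \ref{lem:S}).

\autoref{sec:wehrl} deduces \eqref{eq:main}, first for bounded photon number (Theorem \ref{thm:finite}) and then in general (Theorem \ref{thm:main}).

\autoref{sec:concl} has the concluding remarks, and Appendix \ref{app:lem} proves two calculus Lemmas and an approximation Lemma.

\section{Gaussian systems and Wehrl entropy}\label{sec:systems}
The Hilbert space of $n$ modes has the orthonormal Fock basis $\{|k_1\ldots k_n\rangle\}_{k_1,\ldots,k_n\ge0}$.
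We denote by $\hat{a}_1,\ldots,\hat{a}_n$ the ladder operators, with $[\hat{a}_i,\hat{a}_j^\dag]=\delta_{ij}\,\hat{\mathbb{I}}$, and by $\hat{H}:=\sum_i\hat{a}_i^\dag\hat{a}_i$ the photon number, or energy.
The coherent states
\begin{equation}\label{eq:coh}
|\mathbf{z}\rangle:=e^{-|\mathbf{z}|^2/2}\sum_{k_1,\ldots,k_n\ge0}\frac{z_1^{k_1}\cdots z_n^{k_n}}{\sqrt{k_1!\cdots k_n!}}\,|k_1\ldots k_n\rangle\;,\qquad\mathbf{z}\in\mathbb{C}^n\;,
\end{equation}
satisfy $\hat{a}_i|\mathbf{z}\rangle=z_i|\mathbf{z}\rangle$ and $\int|\mathbf{z}\rangle\langle\mathbf{z}|\,\mathrm{d}\mu=\hat{\mathbb{I}}$, where $\mathrm{d}\mu:=\mathrm{d}^{2n}z/\pi^n$.

\begin{defn}[Husimi function and Wehrl entropy]
For a quantum state $\hat{\rho}$ we set
\begin{equation}
Q(\mathbf{z}):=\langle\mathbf{z}|\hat{\rho}|\mathbf{z}\rangle\in[0,1]\;,\qquad W(\hat{\rho}):=-\int Q\ln Q\,\mathrm{d}\mu\in[0,\infty]\;.
\end{equation}
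\end{defn}
The two properties of the coherent states give $\int Q\,\mathrm{d}\mu=1$ and, if $\hat{\rho}$ has finite energy,
\begin{equation}\label{eq:moment}
\int|z_i|^2\,Q\,\mathrm{d}\mu=\mathrm{Tr}\left[\hat{\rho}\,\hat{a}_i\hat{a}_i^\dag\right]=\mathrm{Tr}\left[\hat{\rho}\,\hat{a}_i^\dag\hat{a}_i\right]+1\;.
\end{equation}

The thermal Gaussian state with $E\ge0$ photons per mode is
\begin{equation}
\hat{\omega}_E^{\otimes n}:=\frac{1}{(E+1)^n}\left(\frac{E}{E+1}\right)^{\hat{H}}\;,
\end{equation}
and is the vacuum for $E=0$.
Its Husimi function is $(E+1)^{-n}e^{-|\mathbf{z}|^2/(E+1)}$, so that
\begin{equation}\label{eq:thermal}
S\left(\hat{\omega}_E^{\otimes n}\right)=n\,g(E)\;,\qquad W\left(\hat{\omega}_E^{\otimes n}\right)=n\left(\ln(E+1)+1\right)=n\,f(g(E))\;.
\end{equation}

Let $\mathcal{H}_N$ be the span of the Fock states with at most $N$ photons in total.
It has finite dimension, and is invariant under each $\hat{a}_i$ and each $\hat{a}_i^\dag\hat{a}_i$.
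Let $\hat{P}_N$ be the projector onto $\mathcal{H}_N$, and $\mathcal{S}_N$ the compact set of the states supported on $\mathcal{H}_N$.
Any state in $\mathcal{S}_N$ satisfies
\begin{equation}\label{eq:decay}
|Q\ln Q|^2\le Q\le\langle\mathbf{z}|\hat{P}_N|\mathbf{z}\rangle=e^{-|\mathbf{z}|^2}\sum_{k=0}^N\frac{|\mathbf{z}|^{2k}}{k!}\le2^N e^{-|\mathbf{z}|^2/2}\;,
\end{equation}
hence $W$ is finite and continuous on $\mathcal{S}_N$ by dominated convergence.

\begin{defn}[centered energy]
For $\hat{\rho}\in\mathcal{S}_N$ we set
\begin{equation}\label{eq:E}
m_i:=\mathrm{Tr}\left[\hat{\rho}\,\hat{a}_i\right]\;,\qquad\hat{b}_i:=\hat{a}_i-m_i\;,\qquad E(\hat{\rho}):=\frac{1}{n}\sum_{i=1}^n\mathrm{Tr}\left[\hat{\rho}\,\hat{b}_i^\dag\hat{b}_i\right]\;.
\end{equation}
\end{defn}
We will use the Gibbs principle in the following form.
\begin{lem}[maximum entropy]\label{lem:gibbs}
If $\hat{\rho}\in\mathcal{S}_N$ has $E:=E(\hat{\rho})>0$, then $S(\hat{\rho})<n\,g(E)$.
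\begin{proof}
Let $\hat{D}$ be the displacement unitary with $\hat{D}\hat{a}_i\hat{D}^\dag=\hat{b}_i$, and let $\hat{\sigma}:=\hat{D}\,\hat{\omega}_E^{\otimes n}\hat{D}^\dag$.
Then $-\ln\hat{\sigma}=n\ln(E+1)+\ln\frac{E+1}{E}\sum_i\hat{b}_i^\dag\hat{b}_i$, and
\begin{equation}
n\,g(E)-S(\hat{\rho})=\mathrm{Tr}\left[\hat{\rho}\left(\ln\hat{\rho}-\ln\hat{\sigma}\right)\right]\;.
\end{equation}
By Klein's inequality \cite{wehrl78}, the relative entropy of two distinct states is strictly positive.
Here $\hat{\rho}\neq\hat{\sigma}$, because $\hat{\sigma}$ has infinite rank.
\end{proof}
\end{lem}

\section{Entropy variation under a weak measurement}\label{sec:variation}
Throughout this section we fix a state $\hat{\rho}\in\mathcal{S}_N$.
\begin{defn}[filtered states]
For $i=1,\ldots,n$ and $w\in\mathbb{C}$ we define on $\mathcal{H}_N$ the invertible operator
\begin{equation}
\hat{K}_{i,w}:=e^{-|w|^2\hat{a}_i^\dag\hat{a}_i/2}\;e^{\bar{w}\hat{a}_i}\;,
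\end{equation}
and we set
\begin{equation}
Z_{i,w}:=\mathrm{Tr}\left[\hat{K}_{i,w}\,\hat{\rho}\,\hat{K}_{i,w}^\dag\right]>0\;,\qquad\hat{\rho}_{i,w}:=\frac{\hat{K}_{i,w}\,\hat{\rho}\,\hat{K}_{i,w}^\dag}{Z_{i,w}}\in\mathcal{S}_N\;.
\end{equation}
\end{defn}
\begin{rem}
States of this form arise when the mode $i$ crosses a beamsplitter of transmissivity $e^{-|w|^2}$ and the reflected light is heterodyned.
The proofs do not use this interpretation.
\end{rem}

For a smooth function $x_w$ of $w\in\mathbb{C}$ we write
\begin{equation}
x':=\left.\frac{\partial x_w}{\partial\bar{w}}\right|_{w=0}\;,\qquad\mathcal{L}[x_w]:=\left.\frac{\partial^2x_w}{\partial w\,\partial\bar{w}}\right|_{w=0}
\end{equation}
for its Taylor coefficients of $\bar{w}$ and of $|w|^2$.
Since $4\mathcal{L}$ is the Laplacian at the origin, a real function with a minimum at $w=0$ has $\mathcal{L}[x_w]\ge0$.
We drop the index $i$ from $\hat{K}_{i,w}$, $Z_{i,w}$ and $\hat{\rho}_{i,w}$ while it stays fixed.

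From $\hat{K}_w=\hat{\mathbb{I}}+\bar{w}\hat{a}_i+\frac{1}{2}\bar{w}^2\hat{a}_i^2-\frac{1}{2}|w|^2\hat{a}_i^\dag\hat{a}_i+O(|w|^3)$ we get on $\mathcal{H}_N$
\begin{equation}\label{eq:KK}
\left(\hat{K}^\dag\hat{K}\right)'=\hat{a}_i\;,\qquad\mathcal{L}\left[\hat{K}_w^\dag\hat{K}_w\right]=0\;.
\end{equation}
For a positive function $x_w$, the chain rule gives
\begin{equation}\label{eq:chain}
\mathcal{L}[x_w\ln x_w]=|x'|^2\qquad\text{whenever}\quad x_0=1\;,\quad\mathcal{L}[x_w]=0\;.
\end{equation}
In particular,
\begin{equation}\label{eq:Z}
Z_0=1\;,\qquad Z'=m_i\;,\qquad\mathcal{L}[Z_w]=0\;,\qquad\mathcal{L}[Z_w\ln Z_w]=|m_i|^2\;.
\end{equation}

\begin{lem}[variation of the Wehrl entropy]\label{lem:W}
The functions $w\mapsto W(\hat{\rho}_{i,w})$ are smooth near $w=0$, and
\begin{equation}
\sum_{i=1}^n\mathcal{L}\left[Z_{i,w}\,W(\hat{\rho}_{i,w})\right]=-n\,E(\hat{\rho})\;.
\end{equation}
\begin{proof}
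We fix $i$.
By \eqref{eq:coh}, for any $\psi\in\mathcal{H}_N$ the function $e^{|\mathbf{z}|^2/2}\langle\mathbf{z}|\psi\rangle$ is a polynomial in $\bar{\mathbf{z}}$, on which $\hat{a}_i$ acts as $\partial/\partial\bar{z}_i$ and $\hat{a}_i^\dag\hat{a}_i$ acts as $\bar{z}_i\,\partial/\partial\bar{z}_i$.
Hence $\hat{K}_w$ acts on this polynomial by replacing $\mathbf{z}$ with $\mathbf{y}$, where
\begin{equation}
y_i:=e^{-|w|^2/2}z_i+w\;,\qquad y_j:=z_j\quad(j\neq i)\;.
\end{equation}
If $Q$ is the Husimi function of $\hat{\rho}$, we then have
\begin{equation}
Z_w\,\langle\mathbf{z}|\hat{\rho}_w|\mathbf{z}\rangle=e^{|y_i|^2-|z_i|^2}\,Q(\mathbf{y})=e^{-|w|^2}\,r_w(\mathbf{y})\,Q(\mathbf{y})\;,
\end{equation}
where
\begin{align}\label{eq:r}
\ln r_w(\mathbf{y})&:=|w|^2+|y_i|^2-e^{|w|^2}|y_i-w|^2\nonumber\\
&\phantom{:}=\bar{w}\,y_i+w\,\bar{y}_i-|w|^2|y_i|^2+O(|w|^3)\;.
\end{align}
Since $\mathrm{d}\mu(\mathbf{z})=e^{|w|^2}\mathrm{d}\mu(\mathbf{y})$, the change of variables gives $Z_w=\int r_w\,Q\,\mathrm{d}\mu$ and
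\begin{equation}\label{eq:ZW}
Z_w\,W(\hat{\rho}_w)=Z_w\ln Z_w+|w|^2Z_w-\int Q\,r_w\ln r_w\,\mathrm{d}\mu-\int r_w\,Q\ln Q\,\mathrm{d}\mu\;.
\end{equation}
For $|w|\le1$ we have $r_w\le e^{2|y_i|}$, while $\ln r_w$ and each of its derivatives in $w,\bar{w}$ are bounded by a constant times $1+|y_i|^2$.
By \eqref{eq:decay}, we can therefore differentiate under both integrals any number of times.

The expansion \eqref{eq:r} gives $r_0=1$, $r'=y_i$ and $\mathcal{L}[r_w]=-|y_i|^2+|y_i|^2=0$.
Thus the last integral in \eqref{eq:ZW} does not contribute, and \eqref{eq:chain}, \eqref{eq:Z} and \eqref{eq:moment} yield
\begin{equation}
\mathcal{L}\left[Z_w\,W(\hat{\rho}_w)\right]=|m_i|^2+1-\int|y_i|^2\,Q\,\mathrm{d}\mu=-\mathrm{Tr}\left[\hat{\rho}\,\hat{b}_i^\dag\hat{b}_i\right]\;.
\end{equation}
It remains to sum over $i$.
\end{proof}
\end{lem}

The variation of the von Neumann entropy involves the symmetric mean
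\begin{equation}\label{eq:phi}
\phi(x,y):=x\,y\,\frac{\ln x-\ln y}{x-y}\;,\qquad\phi(x,x):=x\;,\qquad x,\,y>0\;.
\end{equation}
\begin{lem}[variation of the von Neumann entropy]\label{lem:S}
The functions $w\mapsto S(\hat{\rho}_{i,w})$ are smooth, and if $E:=E(\hat{\rho})>0$,
\begin{equation}
\sum_{i=1}^n\mathcal{L}\left[Z_{i,w}\,S(\hat{\rho}_{i,w})\right]\ge-n\,E\,(E+1)\ln\frac{E+1}{E}\;.
\end{equation}
\begin{proof}
We write $\hat{\rho}=\sum_jp_j|\psi_j\rangle\langle\psi_j|$ with the $\psi_j$ orthonormal and all $p_j>0$, and we fix $i$.
The operator $\hat{\tau}_w:=\hat{\rho}^{1/2}\hat{K}_w^\dag\hat{K}_w\,\hat{\rho}^{1/2}$ has the same nonzero eigenvalues as $\hat{K}_w\,\hat{\rho}\,\hat{K}_w^\dag$.
We regard it as a matrix on the support of $\hat{\rho}$, where it is strictly positive.
Therefore
\begin{equation}\label{eq:ZS}
Z_w\,S(\hat{\rho}_w)=Z_w\ln Z_w-\mathrm{Tr}\left[\hat{\tau}_w\ln\hat{\tau}_w\right]
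\end{equation}
is smooth.
From \eqref{eq:KK} we have $\hat{\tau}_0=\hat{\rho}$, $\hat{\tau}'=\hat{\rho}^{1/2}\,\hat{a}_i\,\hat{\rho}^{1/2}$ and $\mathcal{L}[\hat{\tau}_w]=0$.
We insert these values in the standard formulas
\begin{align}
\partial_{\bar{w}}\mathrm{Tr}\left[\hat{\tau}_w\ln\hat{\tau}_w\right]&=\mathrm{Tr}\left[\left(\ln\hat{\tau}_w+1\right)\partial_{\bar{w}}\hat{\tau}_w\right]\;,\nonumber\\
\partial_w\ln\hat{\tau}_w&=\int_0^\infty(\hat{\tau}_w+t)^{-1}\,(\partial_w\hat{\tau}_w)\,(\hat{\tau}_w+t)^{-1}\,\mathrm{d}t\;.
\end{align}
Since $\partial_w\hat{\tau}_w=(\partial_{\bar{w}}\hat{\tau}_w)^\dag$, we get
\begin{equation}
\mathcal{L}\left[\mathrm{Tr}\left[\hat{\tau}_w\ln\hat{\tau}_w\right]\right]=\sum_{j,k}\int_0^\infty\frac{|\langle\psi_j|\hat{\tau}'|\psi_k\rangle|^2}{(p_j+t)(p_k+t)}\,\mathrm{d}t=\sum_{j,k}|\langle\psi_j|\hat{a}_i|\psi_k\rangle|^2\,\phi(p_j,p_k)\;.
\end{equation}
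Replacing $\hat{a}_i$ with $\hat{b}_i$ changes only the terms with $j=k$, and lowers the last sum by exactly $|m_i|^2$, because $\phi(p_j,p_j)=p_j$.
Hence \eqref{eq:ZS} and \eqref{eq:Z} give
\begin{equation}\label{eq:LS}
\sum_{i=1}^n\mathcal{L}\left[Z_{i,w}\,S(\hat{\rho}_{i,w})\right]=-\sum_{j,k}c_{jk}\,\phi(p_j,p_k)\;,\qquad c_{jk}:=\sum_{i=1}^n|\langle\psi_j|\hat{b}_i|\psi_k\rangle|^2\;.
\end{equation}
Bessel's inequality in the full Hilbert space, where $[\hat{b}_i,\hat{b}_i^\dag]=\hat{\mathbb{I}}$, implies
\begin{equation}
\sum_{j,k}c_{jk}\,p_j\le\sum_{i,j}p_j\,\|\hat{b}_i^\dag\psi_j\|^2=n\,(E+1)\;,\qquad\sum_{j,k}c_{jk}\,p_k\le\sum_{i,k}p_k\,\|\hat{b}_i\psi_k\|^2=n\,E\;.
\end{equation}
By Lemma \ref{lem:phi} of Appendix \ref{app:lem},
\begin{equation}
\sum_{j,k}c_{jk}\,\phi(p_j,p_k)\le\phi\left(n\,(E+1),\,n\,E\right)=n\,E\,(E+1)\ln\frac{E+1}{E}\;,
\end{equation}
and we conclude with \eqref{eq:LS}.
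\end{proof}
\end{lem}

\section{Gaussian optimizers for the multimode Wehrl entropy}\label{sec:wehrl}
Lemmas \ref{lem:W} and \ref{lem:S} leave only one candidate for the minimizer.
\begin{thm}[bounded photon number]\label{thm:finite}
For any $n\ge1$ and $N\ge0$, inequality \eqref{eq:main} holds for every state in $\mathcal{S}_N$.
\begin{proof}
The continuous function $W-n\,f(S/n)$ attains its minimum on the compact set $\mathcal{S}_N$ at some state $\hat{\rho}$.
We will show that $\hat{\rho}$ is the vacuum, where this function vanishes by \eqref{eq:thermal}.

Let $\alpha$ be the derivative of $f$ at $S(\hat{\rho})/n$.
Since $\hat{\rho}$ is a minimizer and $f$ is convex (Lemma \ref{lem:f} of Appendix \ref{app:lem}), any $\hat{\sigma}\in\mathcal{S}_N$ satisfies
\begin{equation}
W(\hat{\sigma})-W(\hat{\rho})\ge n\,f\left(\frac{S(\hat{\sigma})}{n}\right)-n\,f\left(\frac{S(\hat{\rho})}{n}\right)\ge\alpha\left(S(\hat{\sigma})-S(\hat{\rho})\right)\;.
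\end{equation}
Thus, for each $i$, the function
\begin{equation}
F_{i,w}:=Z_{i,w}\left(W(\hat{\rho}_{i,w})-\alpha\,S(\hat{\rho}_{i,w})-W(\hat{\rho})+\alpha\,S(\hat{\rho})\right)
\end{equation}
is nonnegative and vanishes at $w=0$, so that $\mathcal{L}[F_{i,w}]\ge0$.

Suppose that $E:=E(\hat{\rho})>0$.
Lemma \ref{lem:gibbs} gives $S(\hat{\rho})/n<g(E)$, and then Lemma \ref{lem:f} gives
\begin{equation}
0\le\alpha<\left((E+1)\ln\frac{E+1}{E}\right)^{-1}\;.
\end{equation}
From Lemmas \ref{lem:W} and \ref{lem:S} and from $\mathcal{L}[Z_{i,w}]=0$ we get the contradiction
\begin{equation}
0\le\sum_{i=1}^n\mathcal{L}[F_{i,w}]\le-n\,E+\alpha\,n\,E\,(E+1)\ln\frac{E+1}{E}<0\;.
\end{equation}

Therefore $E(\hat{\rho})=0$, i.e., $\hat{a}_i\psi=m_i\psi$ for each $i$ and each $\psi$ in the support of $\hat{\rho}$.
The $\hat{a}_i$ are nilpotent on $\mathcal{H}_N$, hence all the $m_i$ vanish and $\hat{\rho}$ is the vacuum.
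\end{proof}
\end{thm}

It remains to remove the cutoff.
We set $f(\infty):=\infty$.
\begin{thm}[sharp bound on the multimode Wehrl entropy \cite{multimode}]\label{thm:main}
Let $n\ge1$.
Every quantum state $\hat{\rho}$ of $n$ modes, with finite or infinite energy and entropy, satisfies
\begin{equation}
W(\hat{\rho})\ge n\left(\ln\left(g^{-1}\left(\frac{S(\hat{\rho})}{n}\right)+1\right)+1\right)\;.
\end{equation}
For each finite value $s\ge0$ of the von Neumann entropy, equality holds for $\hat{\omega}_E^{\otimes n}$ with $E=g^{-1}(s/n)$.
\begin{proof}
The equality is \eqref{eq:thermal}.
Let us say that a sequence of states $\hat{\rho}_l$ \emph{approximates} $\hat{\rho}$ if
\begin{equation}\label{eq:approx}
\lim_{l\to\infty}\left\|\hat{\rho}_l-\hat{\rho}\right\|_1=0\;,\qquad\limsup_{l\to\infty}W(\hat{\rho}_l)\le W(\hat{\rho})\;.
\end{equation}
In this case the decreasingly ordered eigenvalues of $\hat{\rho}_l$ converge to those of $\hat{\rho}$, and Fatou's lemma gives $\liminf_lS(\hat{\rho}_l)\ge S(\hat{\rho})$.
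Since $f$ is continuous and increasing on $[0,\infty]$, if all the $\hat{\rho}_l$ satisfy \eqref{eq:main}, so does $\hat{\rho}$.
By Lemma \ref{lem:approx} of Appendix \ref{app:lem}, Theorem \ref{thm:finite} then extends first to the states with finite energy, and from these to all the states.
\end{proof}
\end{thm}

\section{Conclusions}\label{sec:concl}
We have derived the sharp lower bound on the Wehrl entropy at fixed von Neumann entropy (Theorem \ref{thm:main}) from a second-derivative test in finite dimension.
The only entropy inequality taken from the literature is the positivity of the relative entropy.
The modes are combined by a plain sum, so that the entanglement among them needs no separate treatment.
Lieb's bound $W\ge n$ is not assumed, and follows as a special case.

\appendix

\section{}\label{app:lem}
\begin{lem}\label{lem:f}
The function $f$ of \eqref{eq:main} is continuously differentiable on $[0,\infty)$.
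Its derivative vanishes at $0$, is strictly increasing, and satisfies
\begin{equation}\label{eq:df}
\frac{\mathrm{d}f}{\mathrm{d}x}(g(E))=\left((E+1)\ln\frac{E+1}{E}\right)^{-1}\;,\qquad E>0\;.
\end{equation}
\begin{proof}
The function $g$ is an increasing bijection of $[0,\infty)$ with derivative $\ln\frac{E+1}{E}$, and \eqref{eq:df} is obtained by differentiating $f(g(E))=\ln(E+1)+1$.
Moreover,
\begin{equation}
(E+1)\ln\frac{E+1}{E}=\int_0^1\left(1+\frac{1-s}{E+s}\right)\mathrm{d}s
\end{equation}
is strictly decreasing in $E$, and diverges for $E\to0$.
\end{proof}
\end{lem}

\begin{lem}\label{lem:phi}
Let $X,\,Y>0$, and let $c_l\ge0$ and $x_l,\,y_l>0$ be finitely many numbers with $\sum_lc_l\,x_l\le X$ and $\sum_lc_l\,y_l\le Y$.
Then the mean \eqref{eq:phi} satisfies $\sum_lc_l\,\phi(x_l,y_l)\le\phi(X,Y)$.
\begin{proof}
We have
\begin{equation}
\phi(x,y)=\int_0^1\frac{x\,y}{s\,x+(1-s)\,y}\,\mathrm{d}s=\int_0^1\min_{t\in\mathbb{R}}\left(\frac{t^2}{1-s}\,x+\frac{(1-t)^2}{s}\,y\right)\mathrm{d}s\;.
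\end{equation}
For each $s$, we bound the minimum for $(x_l,y_l)$ by choosing the $t$ that is optimal for $(X,Y)$.
We then multiply by $c_l$, sum over $l$ and integrate over $s$.
\end{proof}
\end{lem}

\begin{lem}\label{lem:approx}
In the sense of \eqref{eq:approx}, any state with finite energy is approximated by states in $\bigcup_N\mathcal{S}_N$, and any state is approximated by states with finite energy.
\begin{proof}
Let $Q$ be the Husimi function of the given state $\hat{\rho}$.
In both cases below, the convergence in trace norm holds because we conjugate $\hat{\rho}$ with contractions that converge strongly to $\hat{\mathbb{I}}$.
\begin{itemize}
\item If $\hat{\rho}$ has finite energy, we take $\hat{\rho}_N:=\hat{P}_N\,\hat{\rho}\,\hat{P}_N/\mathrm{Tr}[\hat{\rho}\,\hat{P}_N]$ for large $N$.
The Husimi functions $Q_N$ of these states converge pointwise to $Q$, and their energies converge to the energy of $\hat{\rho}$.
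The inequality $x\ln(x/y)-x+y\ge0$ with $y=e^{-|\mathbf{z}|^2}$ gives
\begin{equation}
Q_N\ln Q_N+\left(|\mathbf{z}|^2-1\right)Q_N+e^{-|\mathbf{z}|^2}\ge0\;.
\end{equation}
By \eqref{eq:moment}, the integral of the left-hand side is $-W(\hat{\rho}_N)+\mathrm{Tr}[\hat{\rho}_N\hat{H}]+n$, and the same holds for $\hat{\rho}$.
Fatou's lemma then gives $\limsup_NW(\hat{\rho}_N)\le W(\hat{\rho})$.

\item For a general $\hat{\rho}$ and $0<\lambda<1$, we take $\hat{\rho}_\lambda:=\lambda^{\hat{H}/2}\,\hat{\rho}\,\lambda^{\hat{H}/2}/c_\lambda$, where $c_\lambda:=\mathrm{Tr}[\hat{\rho}\,\lambda^{\hat{H}}]\le1$ tends to $1$ for $\lambda\to1$.
This state has finite energy, since $\hat{H}\lambda^{\hat{H}}$ is bounded.
By \eqref{eq:coh},
\begin{equation}
c_\lambda\,\langle\mathbf{z}|\hat{\rho}_\lambda|\mathbf{z}\rangle=u_\lambda(\mathbf{y})\,Q(\mathbf{y})\;,\qquad\mathbf{y}:=\sqrt{\lambda}\,\mathbf{z}\;,\qquad u_\lambda(\mathbf{y}):=e^{-(1/\lambda-1)|\mathbf{y}|^2}\le1\;.
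\end{equation}
Changing variables and using $-Q\ln Q\ge0$, we get
\begin{align}
W(\hat{\rho}_\lambda)&=\ln c_\lambda-\frac{1}{c_\lambda\lambda^n}\int u_\lambda Q\ln(u_\lambda Q)\,\mathrm{d}\mu\nonumber\\
&\le\frac{1}{c_\lambda\lambda^n}\left(W(\hat{\rho})-\int Q\,u_\lambda\ln u_\lambda\,\mathrm{d}\mu\right)\;.
\end{align}
For $\lambda\to1$ we have $u_\lambda\to1$ pointwise with $|u_\lambda\ln u_\lambda|\le1$, so the last integral tends to zero by dominated convergence.
Hence $\limsup_{\lambda\to1}W(\hat{\rho}_\lambda)\le W(\hat{\rho})$.\qedhere
\end{itemize}
\end{proof}
\end{lem}

\end{document}
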